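# A Short Proof That One Recursive Clause Is Hard to Learn

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen [1993a] proved that a single recursive clause can emulate a log-space Turing machine, even if the clause is determinate and has depth three, arity three and locality four. Under cryptographic assumptions, such clauses are therefore not polynomially predictable. We give a simpler proof. We write the transition table of the machine as a conjunction of tests, so that the clause becomes the ordinary program for following a path. It has depth one, locality two, and only one recursive literal. Hardness thus holds for linear recursion, a case that paper left open. A second, equally short construction proves the theorem when recursive literals may not have output variables.

## 1 Introduction

A basic question in *inductive logic programming* is which classes of clauses can be learned efficiently from examples. A single nonrecursive clause is pac-learnable if it is $ij$-determinate [Džeroski *et al.*, 1992] or has bounded locality [Cohen, 1993a]. In *Learnability of Restricted Logic Programs*, Cohen [1993a] shows that recursion defeats both restrictions at once. His Theorem 10 states that, for a ground background theory $K$ of arity three and polynomial size,

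$$\mathcal{L}_{\mathrm{DLOG}} \;\trianglelefteq\; \mathcal{L}^{1,rec}_{4\text{-LOCAL}}[K] \cap \mathcal{L}^{1,rec}_{33\text{-DET}}[K].$$

That is, predicting log-space machines reduces to predicting one 4-local, 33-determinate recursive clause, and so the latter problem is cryptographically hard. We take this to be the main theorem of the paper. It is the last and most involved of the hardness results, and it answers a question of Džeroski, Muggleton and Russell [1992]. The paper's results on nonrecursive clauses are not treated here.

The obstacle is that a machine selects *one* of its transitions, whereas a clause must satisfy *all* of its literals. Cohen's proof, including its journal version [Cohen, 1995b, Theorem 3], makes a recursive call for every transition and guards each call with a switch. One family of predicates marks the transition active or inactive. A second family redirects inactive calls to the accepting configuration. A special failing configuration blocks the clause when the machine rejects.

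We remove the switches, and all of the recursive calls but one. The selection can be expressed as a conjunction to begin with, because for any function $f$ on a finite set,

$$Y=f(X) \quad\Longleftrightarrow\quad \bigwedge_{c}\,\bigl(X=c \;\Rightarrow\; Y=f(c)\bigr).$$

Each implication is a small relation that the background theory can list. The program

$$\mathit{run}(X,Y) \leftarrow \text{“}Y\text{ is the successor of }X\text{”} \wedge \mathit{run}(Y,Z)$$

can therefore be written as one clause. This clause is determinate with no further work, since the relation it defines is itself a partial function.

Section 2 gives definitions, and Section 3 gives the proof. Section 4, which is independent of Section 3, handles closed recursion. Section 5 compares the constructions with earlier ones.

## 2 Preliminaries

### 2.1 Restricted recursive clauses

We use the setting of Cohen [1993a, Section 6]. Clauses are function-free and have ordered bodies. A *background theory* $K$ is a set of ground atoms, and $j$-$\mathcal{K}$ denotes the theories of arity at most $j$. Base cases for a recursion may be placed in $K$. An *instance* is a pair $(e,D)$, where $e$ is a ground *goal* and $D$ is a set of ground atoms called the *description*. A program $P$ covers this instance if $P\wedge K\wedge D\vdash e$.

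A variable in a body literal is an *input* if it occurs earlier in the clause, and an *output* otherwise. A variable is *free* if it does not occur in the head. The restrictions are as follows.

- A clause is *determinate* if, once the head is bound and the preceding literals are satisfied, each literal can be satisfied by at most one binding of its outputs. This is relative to $K$ and the instances in use. For a recursive literal we count every solution provable from $P\wedge K\wedge D$, which is more demanding than counting only the listed facts.
- Head variables have *depth* zero. An output of a literal has depth one more than the greatest depth of that literal's inputs, or depth one if there are no inputs. A determinate clause with depths at most $i$ and arities at most $j$ is *$ij$-determinate* [Muggleton and Feng, 1992].
- Call two free variables adjacent if they share a literal. A clause is *$l$-local* if each connected set of free variables occurs in at most $l$ literals.
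- A clause is *linear* if it has at most one recursive literal, and *closed* if none of its recursive literals has an output.

We write $\mathcal{L}^{k,rec}_{ij\text{-DET}}[K]$ and $\mathcal{L}^{k,rec}_{l\text{-LOCAL}}[K]$ for the possibly recursive programs over $K$ with at most $k$ clauses of the indicated kind. Omitting $K$ gives the corresponding family of languages.

### 2.2 Log-space machines

Let $\mathcal{L}_{\mathrm{DLOG}}[n,s]$ consist of the deterministic machines with states among $1,\ldots,s$, initial state 1, a binary work tape of $\lceil\log_2 n\rceil$ cells, and read-only binary inputs of length at most $n$. (Cohen [1993a] omits $s$ from the notation, although the size of his background theory depends on it. The journal version makes it explicit.)

An input $x$ is padded on both sides with blanks to give $x_0x_1\ldots x_{n+1}$, a string over $\Sigma=\{0,1,\#\}$ in which $x$ begins at cell 1. Let $CON$ contain all combinations of a state, work tape contents and head positions, together with two extra elements, *start* and *yes*. This set does not depend on the machine, and its size $N$ is polynomial in $n$ and $s$. Let $c_0$ be the initial configuration. Let $h(c)$ be the position of the input head in $c$, with $h(\mathit{start})=h(\mathit{yes})=0$.

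A machine $M$ determines a total function $\delta: CON\times\Sigma\to CON$. Put $\delta(\mathit{start},a)=c_0$ and $\delta(\mathit{yes},a)=\mathit{yes}$. For any other $c$, let $\delta(c,a)$ be *yes* if $M$ accepts in $c$ on reading $a$, the next configuration if $M$ makes a move, and $c$ otherwise. For a given input $x$, write

$$\mathit{next}(c)=\delta(c,x_{h(c)}).$$

We say that $c$ *reaches yes* if *yes* occurs in the sequence $c,\mathit{next}(c),\mathit{next}(\mathit{next}(c)),\ldots$. Then $M$ accepts $x$ exactly when *start*, or equivalently $c_0$, reaches *yes*.

### 2.3 Prediction and reducibility

A family of languages is *polynomially predictable* if there is an algorithm with the following property. Given a background theory and examples of a target drawn from any distribution, it outputs, with probability at least $1-\gamma$, a polynomial-time hypothesis with error at most $\epsilon$. Its time and sample size are polynomial in $1/\epsilon$, $1/\gamma$, and the sizes of the target, the instances and the theory.

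A *prediction-preserving reduction* $\mathcal{L}_1\trianglelefteq\mathcal{L}_2$ [Pitt and Warmuth, 1990] consists of an instance mapping $f_i$ and a concept mapping $f_c$ such that $x\in C$ iff $f_i(x)\in f_c(C)$. The time to compute $f_i(x)$ and the size of $f_c(C)$ must be polynomial in the size parameters, here $n$ and $s$. A predictor for $\mathcal{L}_2$ then gives one for $\mathcal{L}_1$: apply $f_i$ to every training and test instance.

Like Cohen, we use the work of Kearns and Valiant to draw the cryptographic conclusion. It plays no part in the reductions themselves.

**Theorem 1 (Kearns and Valiant [1994])** *There is a polynomial $q$ with the following property. If deterministic finite automata with at most $q(n)$ states are polynomially predictable on inputs of length $n$, then there are probabilistic polynomial-time algorithms for inverting RSA, recognizing quadratic residues, and factoring Blum integers.*

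By "under cryptographic assumptions" we mean that at least one of these three problems has no such algorithm.

## 3 One linear recursive clause is not predictable

### 3.1 The reduction

The following theorem contains Cohen's, since a 2-local, 13-determinate clause is also 4-local and 33-determinate.

**Theorem 2** *For all $n$ and $s$, a background theory $K\in 3$-$\mathcal{K}$ can be constructed in time polynomial in $n$ and $s$ such that*

$$\mathcal{L}_{\mathrm{DLOG}}[n,s] \;\trianglelefteq\; \mathcal{L}^{1,rec}_{2\text{-LOCAL}}[K] \cap \mathcal{L}^{1,rec}_{13\text{-DET}}[K].$$

*Moreover, the clauses produced by the reduction are linear.*

An automaton with $q(n)$ states is a machine in $\mathcal{L}_{\mathrm{DLOG}}[n,q(n)+O(1)]$. Given a predictor for these clauses, we could thus predict automata by building $K$ and applying the instance mapping. Theorem 1 then gives the following.

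**Corollary 1** *Let $k\ge1$. Under cryptographic assumptions, neither $\mathcal{L}^{k,rec}_{l\text{-LOCAL}}$ for $l\ge2$ nor $\mathcal{L}^{k,rec}_{ij\text{-DET}}$ for $i\ge1$ and $j\ge3$ is polynomially predictable. This remains true if recursion must be linear.*

**Proof of Theorem 2:** The theory $K$ contains the base case $\mathit{run}(\mathit{yes},\mathit{yes})$. For each triple $t=(c,a,d)$ in $CON\times\Sigma\times CON$, it also contains the atoms

$$\mathit{obeys}_t(u,b,v)\qquad\text{for all } u,v\in CON,\ b\in\Sigma \text{ such that } (u,b)=(c,a)\Rightarrow v=d.$$

There are at most $9N^4+1$ atoms, and they can be listed in polynomial time. The instance mapping records the input:

$$e\equiv \mathit{run}(\mathit{start},c_0),\qquad D\equiv\{\mathit{sym}_i(x_i): 0\le i\le n+1\}.$$

The concept mapping takes $M$ to the clause

$$\mathit{run}(X,Y)\leftarrow \Bigl(\bigwedge_{t=(c,\,a,\,\delta(c,a))} \mathit{sym}_{h(c)}(B_t)\wedge \mathit{obeys}_t(X,B_t,Y)\Bigr)\wedge \mathit{run}(Y,Z),$$

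where the conjunction ranges over the $3N$ entries of $\delta$, and the variables $B_t$ are distinct.

*Membership is preserved.* The two literals for $t=(c,a,\delta(c,a))$ say that $X,Y\in CON$, and that

$$\text{if } X=c \text{ and } x_{h(c)}=a, \text{ then } Y=\delta(c,a).$$

For any $X\in CON$, exactly one entry of $\delta$ satisfies this premise. The large conjunction therefore says precisely that $X\in CON$ and $Y=\mathit{next}(X)$. It follows that every provable *run* atom, including the base case, has the form

$$R(c)\equiv \mathit{run}(c,\mathit{next}(c)).$$

The program thus amounts to the fact $R(\mathit{yes})$ and the rules $R(c)\leftarrow R(\mathit{next}(c))$. These prove $R(c)$ exactly when $c$ reaches *yes*. Since $e=R(\mathit{start})$, the instance is covered exactly when $M$ accepts $x$.

*The clause meets the restrictions.* The only outputs are the $B_t$ and $Z$, and all have depth one. The description allows one value for each $B_t$. By the form of the provable atoms, $\mathit{run}(Y,Z)$ allows only $Z=\mathit{next}(Y)$. Hence the clause is 13-determinate. No literal contains two free variables, and no free variable occurs in more than two literals, so the clause is 2-local. It has one recursive literal. ■

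### 3.2 Discussion

The parameters can be lowered further by using larger descriptions. Replace the two literals for $t=(c,a,d)$ by a single literal $\mathit{ok}_t(X,Y)$. Put $\mathit{ok}_t(u,v)$ in $D$ exactly when $\mathit{obeys}_t(u,x_{h(c)},v)$ is one of the atoms above, doing this for every triple $t$. The description is still independent of $M$ and computable in time polynomial in $n$ and $s$. The conjunction has the same meaning as before, so the proof is unchanged. The clause is now 1-local and 12-determinate, and $K$ needs only the atom $\mathit{run}(\mathit{yes},\mathit{yes})$. Corollary 1 therefore holds for $l\ge1$ and $j\ge2$ as well.

Our recursive literal has an output, $Z$. The languages in Cohen's theorem permit this: his example of a depth-two clause for *multiply* has such a literal, and closedness is introduced later as an additional restriction [Cohen, 1993a, Sections 2.3 and 6.4]. For a hardness proof with one recursive literal the output is necessary, because a closed linear $ij$-determinate clause is learnable [Cohen, 1995a].

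## 4 One closed recursive clause is not predictable

The clause in Cohen's proof is closed, and the journal version studies closed recursion specifically. This variant can also be proved without switches. We let the clause try to extend a path by every edge of the configuration graph. Any two edges that do not meet are declared to be a base case.

**Theorem 3** *For all $n$ and $s$, a background theory $K'\in 2$-$\mathcal{K}$ can be constructed in time polynomial in $n$ and $s$ such that*

$$\mathcal{L}_{\mathrm{DLOG}}[n,s] \;\trianglelefteq\; \mathcal{L}^{1,rec}_{3\text{-LOCAL}}[K'] \cap \mathcal{L}^{1,rec}_{22\text{-DET}}[K'].$$

*Moreover, the clauses produced by the reduction are closed.*

**Proof:** Introduce a constant symbol $\langle u,v\rangle$ for each pair $u,v\in CON$. Let $K'$ contain the atoms

$$\begin{aligned}
&\mathit{halts}(\langle u,v\rangle,\langle u',v'\rangle) &&\text{whenever } v\ne u',\\
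&\mathit{edge}_{c,g}(a,\langle c,g(a)\rangle) &&\text{for all } c\in CON,\ g:\Sigma\to CON,\ a\in\Sigma.
\end{aligned}$$

There are at most $4N^4$ of these. Map $x$ to the goal $\mathit{halts}(\langle c_0,c_0\rangle,\langle c_0,c_0\rangle)$ with description $\{\mathit{sym}_i(x_i):0\le i\le n+1\}$. Map $M$ to the clause

$$\mathit{halts}(X,Y)\leftarrow\bigwedge_{c\ne \mathit{yes}}\Bigl(\mathit{sym}_{h(c)}(B_c)\wedge \mathit{edge}_{c,\delta(c,\cdot)}(B_c,Z_c)\wedge \mathit{halts}(Y,Z_c)\Bigr).$$

The first two literals for $c$ force $B_c=x_{h(c)}$ and $Z_c=\langle c,\mathit{next}(c)\rangle$. The clause is thus closed, 22-determinate and 3-local, and its body has fewer than $3N$ literals.

Consider the atom $H(u,v,w)\equiv \mathit{halts}(\langle u,v\rangle,\langle v,w\rangle)$. It is not a base case, so it can be proved only through the clause. The recursive subgoals are

$$\mathit{halts}(\langle v,w\rangle,\langle c,\mathit{next}(c)\rangle)\qquad\text{for } c\ne \mathit{yes},$$

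and those with $c\ne w$ are base cases. If $w=\mathit{yes}$, nothing remains to be proved. Otherwise exactly one subgoal remains, namely $H(v,w,\mathit{next}(w))$. Hence $H(u,v,w)$ has a finite proof exactly when $w$ reaches *yes*. The goal is $H(c_0,c_0,c_0)$, so it is provable exactly when $M$ accepts $x$. ■

## 5 Summary and related work

### 5.1 Summary

Table 1 compares the constructions. Theorems 2 and 3 each imply Cohen's theorem. In both, as in the journal version of his proof, the description is just the list of input symbols and the background theory is independent of the machine and its input.

| Construction | Recursive literals | Depth | Arity | Locality | Closed |
|---|---|---|---|---|---|
| Cohen [1993a; 1995b] | one per transition | 3 | 3 | 4 | yes |
| Theorem 2 | one | 1 | 3 | 2 | no |
| Section 3.2 | one | 1 | 2 | 1 | no |
| Theorem 3 | one per configuration | 2 | 2 | 3 | yes |

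Table 1: Emulating a log-space machine with one determinate clause

### 5.2 Related work

The closest earlier proofs are Cohen's own [1993a, Theorem 10; 1995b, Theorem 3]; see also [Cohen, 1993b]. We take from them the plan of naming configurations by constants, listing the input in the description, and using predicate names to select entries of a transition table. We replace the mechanism that chooses a transition. Theorem 3 stays nearer to the original, in that all but one of its recursive calls succeed immediately.

Cohen [1995b, Section 3.3] also proves hardness for one closed linear clause of bounded locality. As we recall that construction, it carries the successor state of an automaton in the head, checks it with a conjunction that excludes the missing arcs, and guesses the following state with an indeterminate literal. The idea of checking a transition by a conjunction should therefore be credited to him. That result does not cover determinate clauses. The additional observation in Theorem 2 is that no guess is needed: the recursive literal supplies the following configuration, and supplies it uniquely.

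Cohen [1993a] asks whether linear recursive $ij$-determinate programs with a fixed number of clauses are learnable. For closed recursion, he later showed that one clause is learnable [1995a] and that two are as hard to predict as DNF [1995b]. Corollary 1 shows that without closedness, one clause is already cryptographically hard. We know of no earlier statement of this fact.

Gottlob and Papadimitriou [1999] also show that single Datalog rules can simulate much more general programs. Their subject is evaluation complexity and expressive power, rather than learning under determinacy and locality bounds.

## 6 Conclusions

The hardness of learning one recursive clause follows from two elementary facts. The graph of a function is a conjunction of one test per table entry, and a clause that imposes these tests defines a functional predicate. The first fact puts a whole machine into one local clause, and the second makes that clause determinate. The argument also shows that, under cryptographic assumptions, the learnability of closed linear determinate clauses does not survive even one output variable in the recursive literal.
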